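# Efficient Adaptive Experimentation with Multi-Valued and Continuous Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adaptive experiments in which a binary treatment can only be encouraged, and the experimenter chooses among many encouragements or along a continuum. Oprescu, Cho and Kallus showed how to estimate the average treatment effect (ATE) efficiently with a binary instrument, and left the general case open. For any compact instrument space, we find the smallest asymptotic variance $V^*$ available to an adaptive design. We attain it with PAIR (**P**airwise **A**daptive **I**nstrumentation with **R**ebalancing), which learns two instrument values for each covariate value and randomizes between them. If the conditional effect has smoothness above half the covariate dimension, PAIR needs no convergence rate for the first stage. We also determine how fast $V^*$ can be approached. With $K$ families of $r$-dimensional encouragements, $d$ covariates, $\beta$-Hölder responses ($\beta\le1$) and a sufficiently smooth effect, the minimax value of $T\cdot\mathrm{MSE}-V^*$ after $T\ge K$ rounds has exact order $(K/T)^{\beta/(2\beta+d+r)}$.

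## 1 Introduction

When treatment cannot be enforced, an experimenter can still randomize an encouragement and use it as an instrumental variable (IV). Oprescu, Cho and Kallus [1] showed that adapting this randomization improves precision. Their main theorem says that, for a binary instrument, their AMRIV estimator is asymptotically normal and can attain the variance of the best fixed policy. It requires a limiting policy bounded away from zero and one, and a product of two nuisance errors of order $o_p(t^{-1/2})$.

In applications, **there are usually more than two possible encouragements**. A platform chooses among many messages, and a health program chooses the size of a voucher. The extension to multi-valued or continuous instruments is posed as an open problem in [1].

The extension raises two difficulties. The optimal policy assigns probability zero to most instrument values, so the design must discover which values to keep. Moreover, the first stage is now a function of both the instrument and the covariates, and may be learned too slowly for a product-rate condition to hold.

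Our contributions are as follows.

- We derive the **efficiency bound over all adaptive designs** for a general instrument (Theorem 1). Two instrument values per covariate value suffice to attain it.
- We prove **asymptotic normality at this bound** (Theorem 3). One part extends the efficiency theorem of [1] under its product-rate condition. The other replaces that condition by smoothness of the effect and needs no first-stage rate.
- We prove a **finite-sample risk bound with leading constant $V^*$** (Theorem 4), and a **matching minimax lower bound** on its remainder (Theorem 5). In particular, uniform efficiency with $K$ encouragements is possible exactly when $K=o(T)$.
- We show that **the gain from adaptivity is unbounded** (Proposition 6). With a binary instrument it is at most a factor of two.

## 2 Related Work

**ATE Estimation with General Instruments.** Identification follows Wang and Tchetgen Tchetgen [2]. Efficient estimation with a non-binary instrument of fixed distribution is studied in [3, 4], and the general theory for conditional moment models is due to Chamberlain [5]. We optimize the instrument distribution and learn it sequentially. The two-point form of the optimum is an instance of Elfving's theorem on optimal regression designs [6].

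**Adaptive Experimentation.** Variance-optimal adaptive assignment is studied by Hahn, Hirano and Karlan [7], among others. Armstrong [8] and Li and Simchi-Levi [9] prove lower bounds over sequential designs. The framework of [9] has finitely many arms and a positivity condition, and its sharp second-order rates concern linear functionals of outcome means. Our target is nonlinear and our optimal design violates positivity. Instrument design has also been studied for nonparametric prediction [10], best-arm identification in linear models [11], and partially identified effects [12].

**Bandits and Bias Correction.** Our selection rule adapts horizon-dependent optimism [13] and covariate binning [14, 15]. Our second-order lower bound combines the van Trees inequality with the bandit argument of [16]. In i.i.d. problems, structure in the nuisances is known to relax the product-rate condition [17–20]. We need a correction that allows the design to change the first stage every round, and whose cost is linear in the design's loss. The recursion we use is modeled on the decorrelation method of Deshpande et al. [21]. We run it on fresh units, starting at a data-dependent time.

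## 3 Background and Setup

Units are i.i.d. Each has covariates $X\in\mathbb R^d$, potential outcomes $Y(0),Y(1)\in[0,1]$, and potential treatments $A(z)\in\{0,1\}$. The instrument $z$ ranges over a compact metric space $\mathcal Z$, which may be finite. The case $d=0$ means that there are no covariates.

In round $t\le T$, the experimenter sees $X_t$, draws $Z_t$ from a distribution depending on $X_t$ and the history $\mathcal H_{t-1}$, and observes $A_t=A_t(Z_t)$ and $Y_t=Y_t(A_t)$. A *design* is any such rule. It may depend on $T$ and on a random seed included in $\mathcal H_0$.

Given $(\mathcal H_{t-1},X_t,Z_t)$, the pair $(A_t,Y_t)$ has a distribution $Q(\cdot\mid Z_t,X_t)$ that does not depend on the design. Write $P=(P_X,Q)$ and

$$M(z,x)=\mathbb E\big[(A,\,Y,\,AY,\,Y^2)\mid Z=z,X=x\big].$$

The first two coordinates of $M$ are denoted by $\mu^A$ and $\mu^Y$.

**Assumption 1 (Unconfounded Compliance).** There are functions $\delta$ and $m$ such that $\mu^Y(z,x)=m(x)+\delta(x)\mu^A(z,x)$ for all $z,x$.

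The target is $\tau=\mathbb E[\delta(X)]$. Suppose that $Y(1)-Y(0)$ is independent of $A(z)-A(z')$ given $X$ for every pair $z,z'$, which is the condition of [1] applied to each pair. Since

$$Y(A(z))-Y(A(z'))=\{Y(1)-Y(0)\}\{A(z)-A(z')\},$$

Assumption 1 then holds with $\delta$ equal to the conditional average treatment effect, and $\tau$ is the ATE. Efficiency will refer to the observed-data model defined by Assumption 1.

Let $\varepsilon=Y-A\delta(X)-m(X)$ and $\sigma^2(z,x)=\mathbb E[\varepsilon^2\mid Z=z,X=x]$.

**Assumption 2 (Regularity).** The map $z\mapsto Q(\cdot\mid z,x)$ is weakly continuous for each $x$. For a known $c\in(0,1/4]$ and all $x$,

$$\max_z\mu^A(z,x)-\min_z\mu^A(z,x)\ge c,\qquad \min_z\sigma(z,x)\ge c.$$

Continuity is automatic when $\mathcal Z$ is finite. The two assumptions imply $|\delta|\le1/c$ and $\sigma\le1/c$. Uptake need not be monotone in $z$.

The results that dispense with nuisance rates use one more assumption.

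**Assumption 3 (Reference Pair and Smooth Effect).**

1. Two known values $0,1\in\mathcal Z$ satisfy $\mu^A(1,x)-\mu^A(0,x)\ge c$ for all $x$.
2. $X$ takes values in $[0,1]^d$ and has a density between $c$ and $1/c$.
3. $\delta$ lies in the Hölder ball of known order $\alpha>d/2$ and radius $L\ge1$.

The reference pair could be no encouragement and a standard encouragement. It may be far from optimal. No smoothness in $x$ is required of $\mu^A$, $m$ or $\sigma$.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|f\|_2$ for the $L_2(P_X)$ norm, and $\|\xi\|_{\mathbb P}=(\mathbb E|\xi|^2)^{1/2}$. Unless stated otherwise, constants $C$ and thresholds for "large $T$" depend only on $c,d,\alpha,L$ and, in Theorem 5, on $r,\beta$. They never depend on the number of instrument values.

## 4 The Efficiency Bound and Two-Point Assignment

Define the *strength* of an ordered pair of instrument values, and its maximum, by

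$$\kappa(z,z',x)=\frac{\mu^A(z,x)-\mu^A(z',x)}{\sigma(z,x)+\sigma(z',x)},\qquad \kappa^*(x)=\max_{z,z'}\kappa(z,z',x).$$

Then $c^2/2\le\kappa^*\le1/(2c)$. Set

$$V^*=\operatorname{Var}\delta(X)+\mathbb E\big[\kappa^*(X)^{-2}\big].$$

**Theorem 1 (Efficiency Bound over All Designs).** *Let $P$ satisfy Assumptions 1 and 2, and let $f$ be bounded with $\|f\|_2>0$. There is a path $P_\theta$ through $P_0=P$, with effect function $\delta+\theta f$, that satisfies these assumptions with $c/2$ in place of $c$ and has the following property. For every sequence of designs and estimators,*

$$\lim_{H\to\infty}\liminf_{T\to\infty}\sup_{|\theta|\le H/\sqrt T}T\,\mathbb E_\theta(\widehat\tau-\tau_\theta)^2\ \ge\ \frac{(\operatorname{Var}\delta+\mathbb Ef)^2}{\operatorname{Var}\delta+\mathbb E[(f\kappa^*)^2]}.$$

*The right side equals $V^*$ when $f=(\kappa^*)^{-2}$.*

On $[0,1]^d$, polynomial choices of $f$ bring the right side arbitrarily close to $V^*$. Smoothness of $\delta$ therefore does not lower the bound.

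**Corollary 2 (Optimal Assignment).** *Let $(z^+(x),z^-(x))$ maximize $\kappa(\cdot,\cdot,x)$. Assign $z^+(x)$ with probability*

$$\frac{\sigma(z^+(x),x)}{\sigma(z^+(x),x)+\sigma(z^-(x),x)},$$

*and $z^-(x)$ otherwise. The average of the scores (2) below, computed with the true nuisances, is then unbiased with variance $V^*/T$.*

The proofs are in Appendices A and B.

**Connection to the Binary Case.** When $\mathcal Z=\{0,1\}$, this is the policy $\pi^*$ of [1], and $V^*=V_{\rm eff}(\pi^*)$.

**Which Values Are Selected.** The best pair need not have the largest difference in uptake. If three encouragements have uptakes $0.1,0.7,0.9$ and residual standard deviations in the ratio $1:1:2$, the best pair consists of the first two.

## 5 Adaptive Estimation with a General Instrument

### 5.1 Pairwise Instrument Assignment

Given moment vectors $u,u'\in[0,1]^4$ for two instrument values, define

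$$\gamma=\frac1{\max\{u_1-u_1',\,c^3/2\}},\qquad \tilde\delta=\gamma\,(u_2-u_2'),$$

$$s=\Big[\max\big\{c^2,\ u_4-2\tilde\delta u_3+\tilde\delta^2u_1-(u_2-\tilde\delta u_1)^2\big\}\Big]^{1/2}.$$

Define $s'$ by replacing $u$ with $u'$ in the last formula, keeping the same $\tilde\delta$. Finally put

$$p=\frac{s}{s+s'},\qquad G(u,u')=\frac{u_1-u_1'}{s+s'}.$$

All these quantities are bounded Lipschitz functions of $(u,u')$, and $p$ is bounded away from $0$ and $1$, with constants depending only on $c$.

Suppose that $u=M(z,x)$ and $u'=M(z',x)$. If $u_1-u_1'\ge c^3/2$, then $\tilde\delta=\delta(x)$, the numbers $s,s'$ are the true standard deviations, and $G=\kappa(z,z',x)$. Otherwise both $G$ and $\kappa$ are below $c^2/4$. Hence the maximum of $G$ over all pairs is $\kappa^*(x)$.

A *selection rule* uses $\mathcal H_{t-1}$ to choose distinct values $z_t^\pm(x)$ and estimates $\widehat M_t^\pm(x)\in[0,1]^4$ of their moment vectors. We evaluate the formulas above at $(\widehat M_t^+,\widehat M_t^-)$ to obtain $\gamma_t,\tilde\delta_t,p_t$. We then assign $z_t^+(X_t)$ with probability $p_t(X_t)$, and $z_t^-(X_t)$ otherwise.

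The loss of the rule adds its shortfall in strength to its estimation error at the two selected values:

$$e_t(x)=\kappa^*(x)-G\big(M(z_t^+,x),M(z_t^-,x)\big)+\sum_\pm\big|\widehat M_t^\pm(x)-M(z_t^\pm,x)\big|.$$

Thus $0\le e_t\le C$. For the rule run through all $T$ rounds, let

$$\mathcal E_T^2=\mathbb E\,\Big\|\frac1T\sum_{t=1}^Te_t\Big\|_2^2. \tag{1}$$

**The optimistic rule.** Partition $[0,1]^d$ into $N$ congruent cubes, called cells. Choose a grid $\mathcal Z_0\subset\mathcal Z$ with $K_0\ge2$ points, and put

$$\nu=\sqrt{NK_0/T},\qquad w_k=\nu^{-1/2}(k+1)^{-3/4}.$$

Within the cell containing $x$, let $k_t(z)$ count the earlier assignments of $z$. Let $\widehat M_t(z)$ be their average of $(A,Y,AY,Y^2)$, or zero if there are none. Select the ordered pair of distinct grid points that maximizes

$$G\big(\widehat M_t(z),\widehat M_t(z')\big)+w_{k_t(z)}+w_{k_t(z')},$$

breaking ties in a fixed order, and use their averages as $\widehat M_t^\pm$.

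### 5.2 PAIR: Estimation with Rebalancing

With all estimated functions evaluated at $X_t$, define

$$W_t=\gamma_t\left(\frac{\mathbb 1\{Z_t=z_t^+\}}{p_t}-\frac{\mathbb 1\{Z_t=z_t^-\}}{1-p_t}\right),$$

$$\phi_t(f)=f(X_t)+W_t\Big\{Y_t-\widehat M^-_{t,2}-f(X_t)\big(A_t-\widehat M^-_{t,1}\big)\Big\}. \tag{2}$$

This is the score of [1, 2] for the selected pair, with $f$ in place of the effect function. It is affine in $f$:

$$\phi_t(f)=\phi_t(\delta)+(f-\delta)(X_t)\,D_t,\qquad D_t=1-W_t\big(A_t-\widehat M^-_{t,1}\big). \tag{3}$$

The conditional mean of $D_t$ is the relative first-stage error,

$$\bar D_t(x):=\mathbb E[D_t\mid\mathcal H_{t-1},X_t=x]=1-\gamma_t(x)\big\{\mu^A(z_t^+,x)-\mu^A(z_t^-,x)\big\}.$$

By (3), using $f=0$ leaves the error $-\sum_t\delta(X_t)D_t$. This is a linear functional of $\delta$ with *observed* coefficients. PAIR spends its last rounds on the reference pair in order to cancel it.

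Partition $[0,1]^d$ into $\lceil T^{1/(2\alpha)}\rceil^d$ congruent cubes. Let $b(x)\in\mathbb R^J$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree less than $\lceil\alpha\rceil$. For $d=0$, take $b=1$. Then $J\asymp T^{d/(2\alpha)}$, and Assumption 3 and Taylor's theorem give

$$|b|^2\le CJ,\quad cI\preceq\mathbb E[bb^\top]\preceq c^{-1}I,\quad \delta=\vartheta^\top b+\delta_\perp,\quad |\vartheta|\le C,\quad \|\delta_\perp\|_\infty\le CT^{-1/2}. \tag{4}$$

**Algorithm 1 (PAIR).**

1. *Main phase.* Run the selection rule and track the imbalance $R_t=\sum_{i\le t}D_i\,b(X_i)$. Stop at
$$n=\min\big\{t\ge T/2:\ |R_t|+\sqrt{JT}\ge T-t\big\}.$$
2. *Step sizes.* Divide the remaining rounds into consecutive stages $j=1,\dots,\lceil\log T\rceil$ of lengths $\ell_j=\lfloor(T-n)/(2j^2)\rfloor$. Put $\eta_t=1/(c^2\ell_j)$ in stage $j$, and $\eta_t=0$ in the leftover rounds.
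3. *Rebalancing phase.* For $t>n$, draw $Z_t$ uniformly from $\{0,1\}$ and set
$$W_t=2(2Z_t-1)\,\eta_t\,R_{t-1}^\top b(X_t),\qquad R_t=R_{t-1}-W_tA_t\,b(X_t).$$
4. *Output.*
$$\widehat\tau^{\rm PAIR}=\frac1n\Big\{\sum_{t\le n}\phi_t(0)+\sum_{t>n}W_tY_t\Big\}.$$

The stopping rule sets the length of the rebalancing phase from the data, so the analyst need not know $\mathcal E_T$. For an estimator $\widehat\tau$, we estimate the variance by $\widehat V=n^{-1}\sum_{t\le n}\{\phi_t(\tilde\delta_t)-\widehat\tau\}^2$.

## 6 Theoretical Guarantees

### 6.1 Asymptotic Normality at the Efficiency Bound

**Theorem 3 (Efficiency with a General Instrument).** *Suppose that Assumptions 1 and 2 hold and $\mathcal E_T\to0$. Then*

$$\sqrt T(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,V^*),\qquad \widehat V\xrightarrow{p}V^*$$

*in each of the following cases.*

*(a) There is no rebalancing ($n=T$), and $\widehat\tau=T^{-1}\sum_t\phi_t(\widehat\delta_t)$ for uniformly bounded, $\mathcal H_{t-1}$-measurable estimates $\widehat\delta_t$ with*

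$$\sum_t\|\widehat\delta_t-\delta\|_2^2=o_p(T),\qquad \sum_t\|\widehat\delta_t-\delta\|_2\,\|\bar D_t\|_2=o_p(\sqrt T).$$

*(b) Assumption 3 holds and $\widehat\tau=\widehat\tau^{\rm PAIR}$.*

*Moreover, let the cell diameter and the covering radius of $\mathcal Z_0$ tend to zero with $NK_0=o(T)$. Then the optimistic rule has $\mathcal E_T\to0$ under every law satisfying Assumptions 1–3.*

For a binary instrument, part (a) corresponds to the efficient case of [1, Theorem 3], with the product-rate condition summed over rounds. Part (b) and the last assertion give an explicit efficient procedure with no hypothesis on any estimator. The best pair need not be unique, and the policy need not converge.

### 6.2 Finite-Sample Risk and Its Optimality

For a cell $B$, let $M_B(z)=\mathbb E[M(z,X)\mid X\in B]$. The discretization error at $x\in B$ is

$$\omega(x)=\max_{z\in\mathcal Z}\min_{z'\in\mathcal Z_0}|M(z,x)-M(z',x)|+\max_{z\in\mathcal Z_0}|M(z,x)-M_B(z)|.$$

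**Theorem 4 (Finite-Sample Risk).** *Under Assumptions 1–3, for every selection rule and all large $T$,*

$$T\,\mathbb E(\widehat\tau^{\rm PAIR}-\tau)^2\le V^*+C\big(\mathcal E_T+\sqrt{J/T}\big). \tag{5}$$

*For the optimistic rule,*

$$\mathcal E_T\le C\big(\|\omega\|_2+\sqrt{NK_0/T}\big). \tag{6}$$

Now let $\mathcal Z$ consist of the reference pair and $K\ge1$ disjoint copies of $[0,1]^r$. The case $r=0$ is an instrument with $K+2$ values. Fix $\beta\in(0,1]$. Let $\mathcal P$ contain the laws that satisfy Assumptions 1–3 and

$$|M(z,x)-M(z',x')|\le L\big(|z-z'|+|x-x'|\big)^\beta$$

whenever $z,z'$ lie in the same component of $\mathcal Z$. Define

$$\mathcal R_T=\inf_{\text{design},\,\widehat\tau}\ \sup_{P\in\mathcal P}\big\{T\,\mathbb E_P(\widehat\tau-\tau)^2-V^*(P)\big\},\qquad \rho_T=\min\{1,K/T\}^{\beta/(2\beta+d+r)}.$$

**Theorem 5 (Minimax Rate of Approach to the Bound).** *For all large $T$ and every $K\ge1$,*

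$$C^{-1}\rho_T\le\mathcal R_T\le C\big(\rho_T+T^{-(2\alpha-d)/(4\alpha)}\big).$$

*PAIR with the optimistic rule attains the upper bound. Consequently:*

1. *For every $\alpha>d/2$, $\mathcal R_T\to0$ if and only if $K=o(T)$.*
2. *If $\alpha\ge\beta+d/2$, then $\mathcal R_T\asymp\rho_T$.*
3. *If $d=r=0$ and $K\le T$, then $\mathcal R_T\asymp\sqrt{K/T}$.*

The lower bound covers biased estimators and already applies to a three-valued instrument. The laws used to prove it come from potential outcomes that satisfy the independence form of unconfounded compliance.

For comparison, fix $K$ and suppose that the effect and first stage are estimated at the standard rates $T^{-\alpha/(2\alpha+d)}$ and $T^{-\beta/(2\beta+d+r)}$. The product-rate condition then requires $4\alpha\beta>d(d+r)$. PAIR is efficient for $\alpha>d/2$, whatever the values of $\beta$ and $r$.

**Remark (Unknown reference pair).** If $K\le T/\log^2T$, the two bounds on $\mathcal R_T$ remain true when Assumption 3(1) is removed from the definition of $\mathcal P$. A short pilot finds a suitable pair (Appendix E.3).

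**Proposition 6 (Cost of Not Adapting).** *Fix $K\ge2$. For every sequence of estimators and of designs that do not use past treatments or outcomes,*

$$\liminf_{T\to\infty}\ \sup_{P\in\mathcal P}\frac{T\,\mathbb E_P(\widehat\tau-\tau)^2}{V^*(P)}\ge\frac1{4c^2+2/K}.$$

This ratio can be arbitrarily large. With a binary instrument, equal allocation has efficiency bound at most $2V^*$, because $\sigma^2(0,x)+\sigma^2(1,x)\le\{\sigma(0,x)+\sigma(1,x)\}^2$.

The results of this section are proved in Appendices C–E.

## 7 Conclusion

With a general instrument, an efficient experiment searches for the strongest pair of encouragements at each covariate value and applies Neyman allocation within that pair. A short final phase removes the bias caused by learning the first stage slowly. When the effect is smooth enough, the resulting excess risk has the smallest order that any design and estimator can achieve. Appendix F lists what remains open.

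## References

1. M. Oprescu, B. M. Cho and N. Kallus. Efficient adaptive experimentation with noncompliance. *NeurIPS*, 2025. arXiv:2505.17468.
2. L. Wang and E. Tchetgen Tchetgen. Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *JRSS B*, 2018.
3. Average treatment effect estimation with non-binary instrumental variables. arXiv:2510.14368, 2025.
4. S. Chen and Y. Cui. Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705, 2026.
5. G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 1987.
6. G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
7. J. Hahn, K. Hirano and D. Karlan. Adaptive experimental design using the propensity score. *JBES*, 2011.
8. T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.
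9. J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.
10. Y. Chandak, S. Shankar, V. Syrgkanis and E. Brunskill. Adaptive instrument design for indirect experiments. *ICLR*, 2024.
11. Y. Zhao, K.-S. Jun, T. Fiez and L. Jain. Adaptive experimentation when you can't experiment. *NeurIPS*, 2024.
12. Designing encouragement experiments under partial identification. arXiv:2612.27973, 2026.
13. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
14. P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
15. A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.
16. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
17. J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
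18. W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
19. D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.
20. Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
21. Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.
22. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
23. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## A Proof of Theorem 1

We use the van Trees inequality [22] in the following form. Suppose that, for $|\theta|\le\lambda$, the likelihood ratio of the data relative to $\theta=0$ is smooth in $\theta$, bounded away from zero, and has bounded derivative. Let $\mathcal I_T(\theta)$ be the Fisher information and let $\tau_\theta$ be smooth. Write $\langle\cdot\rangle$ for the average under the squared-cosine prior on $[-\lambda,\lambda]$, whose information is less than $10/\lambda^2$. Then every estimator satisfies

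$$\big\langle\mathbb E_\theta(\widehat\tau-\tau_\theta)^2\big\rangle\ge\frac{\langle\partial_\theta\tau_\theta\rangle^2}{\langle\mathcal I_T\rangle+10/\lambda^2}. \tag{7}$$

**A common center.** By the definition of $\kappa^*$, for all $z,z'$,

$$\mu^A(z,x)-\kappa^*(x)\sigma(z,x)\le\mu^A(z',x)+\kappa^*(x)\sigma(z',x).$$

Let $\bar\mu(x)$ be the maximum of the left side over $z$. It is measurable by continuity in $z$, and

$$|\mu^A(z,x)-\bar\mu(x)|\le\kappa^*(x)\,\sigma(z,x)\quad\text{for every }z. \tag{8}$$

**The path.** For small $|\theta|$, set

$$dP_{X,\theta}=\{1+\theta(\delta-\tau)\}\,dP_X,\qquad dQ_\theta=(1+\theta h_\theta\varepsilon)\,dQ,$$

$$h_\theta(z,x)=\frac{f(x)\{\mu^A(z,x)-\bar\mu(x)\}}{\sigma^2(z,x)-\theta f(x)\,\mathbb E[A\varepsilon\mid z,x]}.$$

These are probability distributions, because the perturbations are bounded and have mean zero. The choice of $h_\theta$ gives

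$$\mathbb E_\theta[\varepsilon-\theta f(A-\bar\mu)\mid z,x]=\theta h_\theta\big\{\sigma^2-\theta f\,\mathbb E[A\varepsilon\mid z,x]\big\}-\theta f(\mu^A-\bar\mu)=0.$$

Hence Assumption 1 holds with $\delta+\theta f$ and $m-\theta f\bar\mu$. The perturbations are continuous in $z$ and uniformly $O(|\theta|)$, so Assumption 2 holds with $c/2$. Also

$$\partial_\theta\tau_\theta=\operatorname{Var}\delta+\mathbb Ef+O(|\theta|).$$

**Information.** The assignment probabilities cancel from the likelihood ratio. The scores of the successive $X_t$ and $(A_t,Y_t)$ are martingale differences, so their variances add.

Each $X_t$ contributes $\operatorname{Var}\delta+O(|\theta|)$. Given $(Z_t,X_t)=(z,x)$, the pair $(A_t,Y_t)$ contributes $h_0^2\sigma^2+O(|\theta|)$. By (8), this is at most $(f\kappa^*)^2(x)+O(|\theta|)$, whichever $z$ was assigned. Therefore, uniformly over designs,

$$\mathcal I_T(\theta)\le T\big\{\operatorname{Var}\delta+\mathbb E[(f\kappa^*)^2]+O(|\theta|)\big\}.$$

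Apply (7) with $\lambda=H/\sqrt T$, and let $T\to\infty$ and then $H\to\infty$. ∎

## B One-Round Calculations and Proof of Corollary 2

**Lemma 7.** *Under Assumptions 1 and 2, in any main-phase round and conditionally on $\mathcal H_{t-1}$ and $X_t=x$, the score $\phi_t(\delta)$ is bounded and has mean $\delta(x)$. Its conditional variance $v_t(x)$ satisfies*

$$|v_t(x)-\kappa^*(x)^{-2}|+|\bar D_t(x)|+|\tilde\delta_t(x)-\delta(x)|\le Ce_t(x).$$

*Proof.* We have $\phi_t(\delta)=\delta(x)+W_t(\varepsilon_t+\chi_t)$, where $\chi_t=m(x)-\widehat M^-_{t,2}+\delta(x)\widehat M^-_{t,1}$. Assumption 1 gives $|\chi_t|\le Ce_t(x)$. The weight $W_t$ has conditional mean zero, and $\varepsilon_t$ has mean zero given $Z_t$ as well. This proves the claim about the mean and gives

$$v_t=\gamma_t^2\left\{\frac{\sigma^2(z_t^+,x)}{p_t}+\frac{\sigma^2(z_t^-,x)}{1-p_t}+\frac{\chi_t^2}{p_t(1-p_t)}\right\}.$$

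If $e_t(x)\ge c^2/4$, the inequality follows from boundedness.

Otherwise $G$, evaluated at the true moments of the selected pair, exceeds $c^2/4$. The uptake difference is then at least $c^3/2$. So at the true moments the formulas of Section 5.1 give $\bar D_t=0$, $\tilde\delta_t=\delta$ and $v_t=\kappa(z_t^+,z_t^-,x)^{-2}$. The last quantity is within $Ce_t(x)$ of $\kappa^*(x)^{-2}$. By the Lipschitz property, substituting the estimated moments changes each quantity by at most $Ce_t(x)$. ∎

For Corollary 2, a measurable maximizing pair exists because $\kappa$ is continuous in $(z,z')$ on a compact space and measurable in $x$. With this pair and its true moments, $e_t=0$. The scores are i.i.d., and by Lemma 7 they have mean $\tau$ and variance $V^*$. ∎

## C Proof of Theorem 4

Put $\Lambda=\mathcal E_T+\sqrt{J/T}$, and note that $\Lambda\le C$. The main phase has the same law as the first $n$ rounds of an unstopped run. Since $e_t\ge0$, definition (1) gives $\mathbb E\|\sum_{t\le n}e_t\|_2^2\le T^2\mathcal E_T^2$.

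### C.1 The Imbalance and the Stopping Time

Write

$$R_n=\sum_{t\le n}\Big\{D_tb(X_t)-\int\bar D_t\,b\,dP_X\Big\}+\int\Big(\sum_{t\le n}\bar D_t\Big)b\,dP_X.$$

The first term is a stopped martingale with second moment at most $CJT$. For the second term, (4) gives $|\int gb\,dP_X|\le c^{-1/2}\|g\|_2$ for every $g$. Lemma 7 and the definition of $n$ therefore yield

$$\|R_n\|_{\mathbb P}+\|T-n\|_{\mathbb P}\le CT\Lambda. \tag{9}$$

The same decomposition with $\delta_\perp$ in place of $b$ gives

$$\Big\|\sum_{t\le n}D_t\,\delta_\perp(X_t)\Big\|_{\mathbb P}\le CT^{-1/2}\big(\sqrt T+T\mathcal E_T\big)\le C\sqrt T\Lambda. \tag{10}$$

We also need a lower bound on $T-n$. If $n=\lceil T/2\rceil$, then $T-n\ge T/3$. Otherwise the stopping condition failed at $n-1$. Since $|R_n-R_{n-1}|\le C\sqrt J$, we then have $T-n\ge|R_n|+\sqrt{JT}/2$ for large $T$. In both cases,

$$T-n\ge\tfrac12\sqrt{JT},\qquad \frac{|R_n|^2}{T-n}\le|R_n|+\frac{3|R_n|^2}T. \tag{11}$$

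### C.2 Contraction during Rebalancing

Because $\alpha>d/2$, the ratio $T/J$ grows polynomially. By (11), for large $T$ every stage has $\ell_j\ge(T-n)/(4j^2)$ and $4\eta_t\sup|b|^2\le c$.

For $t>n$, Assumption 3(1) gives $\mathbb E[2(2Z_t-1)A_t\mid\mathcal H_{t-1},X_t]\ge c$. Expanding the square and using (4),

$$\begin{aligned}\mathbb E[|R_t|^2\mid\mathcal H_{t-1}]&\le|R_{t-1}|^2-\big(2c\eta_t-4\eta_t^2\sup|b|^2\big)\,\|R_{t-1}^\top b\|_2^2\\&\le(1-c^2\eta_t)\,|R_{t-1}|^2.\end{aligned}$$

Each stage thus multiplies the conditional second moment by at most $e^{-1}$. Write $\mathbb E_n$ for expectation given $\mathcal H_n$. In stage $j$ we have $\mathbb E_nW_t^2\le C\ell_j^{-2}e^{-j}|R_n|^2$. Summing over stages gives

$$\mathbb E_n|R_T|^2\le\frac{|R_n|^2}T,\qquad \sum_{t>n}\mathbb E_nW_t^2\le\frac{C|R_n|^2}{T-n},\qquad \sum_{t>n}(\mathbb E_nW_t^2)^{1/2}\le C|R_n|. \tag{12}$$

### C.3 Proof of (5)

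By (3), (4) and the recursion for $R_t$, we have $n(\widehat\tau^{\rm PAIR}-\tau)=S_1+S_2+S_3$, where

$$S_1=\sum_{t\le n}\{\phi_t(\delta)-\tau\},\qquad S_2=\sum_{t>n}W_t\{Y_t-A_t\delta(X_t)\},$$

$$S_3=-\vartheta^\top R_T-\sum_{t\le n}D_t\,\delta_\perp(X_t)+\sum_{t>n}W_tA_t\,\delta_\perp(X_t).$$

By Lemma 7, $S_1$ is a stopped martingale with bounded increments, and $\mathbb ES_1^2\le T(V^*+C\mathcal E_T)$. Azuma's inequality gives $\mathbb ES_1^4\le CT^2$. Since $n\ge T/2$, we have $T^2/n^2\le1+6(T-n)/T$. Cauchy–Schwarz and (9) then give

$$\mathbb E[TS_1^2/n^2]\le V^*+C\Lambda.$$

The terms of $S_2$ equal $W_t\{\varepsilon_t+m(X_t)\}$ and are martingale differences. Hence $\mathbb E_nS_2=0$, and (9), (11) and (12) bound its second moment. For $S_3$, apply (9), (10), (12) and the conditional Minkowski inequality. The results are

$$\mathbb ES_2^2\le CT\Lambda,\qquad \|S_3\|_{\mathbb P}\le C\sqrt T\Lambda. \tag{13}$$

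Both $n$ and $S_1$ are $\mathcal H_n$-measurable, so $\mathbb E[S_1S_2/n^2]=0$. Therefore

$$\sqrt T\,\|\widehat\tau^{\rm PAIR}-\tau\|_{\mathbb P}\le\sqrt{V^*+C\Lambda}+C\Lambda.$$

Squaring proves (5).

### C.4 Proof of (6)

We may assume $\nu\le1$. Fix a cell $B$. Assignments depend on $X_t$ only through its cell. The successive vectors $(A,Y,AY,Y^2)$ observed in $B$ at a grid point $z$ can therefore be taken from an infinite i.i.d. sequence with mean $M_B(z)$.

Let $\xi_{z,k}$ be the norm of the estimation error after $k\ge0$ terms of this sequence. The inequalities of Doob and Hoeffding give

$$\mathbb E\max_{2^j\le k+1<2^{j+1}}\xi_{z,k}^8\le C\,2^{-4j}\qquad(j\ge0). \tag{14}$$

Let $L_G$ be a Lipschitz constant of $G$ in each argument, and define

$$U_z=\sup_k\,(L_G\xi_{z,k}-w_k)_+,\qquad g_{z,k}=(\xi_{z,k}-\nu)_++(w_k-\nu)_+.$$

For $y\ge0$ and $w>0$ we have $(y-w)_+^2\le\min\{y^2,y^8/w^6\}$. Together with (14), this gives

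$$\mathbb EU_z^2\le C\sum_{j\ge0}\min\{2^{-j},\nu^32^{j/2}\}\le C\nu^2, \tag{15}$$

$$\sum_{k\ge0}\|g_{z,k}\|_{\mathbb P}\le C\sum_{k\ge1}\min\{k^{-1/2},\nu^{-3}k^{-2}\}+\nu^{-1/2}\sum_{1\le k\le\nu^{-2}}k^{-3/4}\le\frac C\nu. \tag{16}$$

Let $(y,y')$ maximize $G_B(z,z')=G(M_B(z),M_B(z'))$ over distinct grid points. This maximum is nonnegative and $G(u,u)=0$, so it is also the maximum over all pairs of grid points. Hence $\kappa^*(x)\le G_B(y,y')+C\omega(x)$ on $B$.

The selected pair has an optimistic index at least as large as that of $(y,y')$. Writing $k^\pm=k_t(z_t^\pm)$, we obtain

$$G_B(y,y')-G_B(z_t^+,z_t^-)\le U_y+U_{y'}+\sum_\pm\big(L_G\,\xi_{z_t^\pm,k^\pm}+w_{k^\pm}\big).$$

Put $g_t=\sum_\pm g_{z_t^\pm,k^\pm}$, which is $\mathcal H_{t-1}$-measurable. It follows that

$$e_t(x)\le C\{\omega(x)+\nu+U_y+U_{y'}+g_t\}\qquad(x\in B). \tag{17}$$

It remains to bound $\sum_tg_t$. Let $\zeta_t=\mathbb 1\{X_t\in B\}\,g_{Z_t,k_t(Z_t)}$. Each index $(z,k)$ is used at most once, so (16) gives $\|\sum_t\zeta_t\|_{\mathbb P}\le CK_0/\nu$.

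Let $a_t=\mathbb E[\zeta_t\mid\mathcal H_{t-1}]$ and $\Sigma_t=a_1+\dots+a_t$. Since $P_X(B)\ge c/N$ and $p_t$ is bounded away from $0$ and $1$, we have $g_t\le CNa_t$. Because $\Sigma_t$ is predictable and increasing,

$$\mathbb E\Sigma_T^2\le2\,\mathbb E\sum_ta_t\Sigma_t=2\,\mathbb E\sum_t\zeta_t\Sigma_t\le2\,\|\Sigma_T\|_{\mathbb P}\Big\|\sum_t\zeta_t\Big\|_{\mathbb P}.$$

Thus $\|\sum_tg_t\|_{\mathbb P}\le CNK_0/\nu=CT\nu$. With (15) and (17), this gives $\|T^{-1}\sum_te_t(x)\|_{\mathbb P}\le C\{\omega(x)+\nu\}$ for every $x$. Squaring and integrating over $x$ proves (6). ∎

## D Proof of Theorem 3

In both cases $n/T\to1$ in probability, by definition in (a) and by (9) in (b). The variables $\mathbb 1\{t\le n\}\{\phi_t(\delta)-\tau\}$ are uniformly bounded martingale differences. By Lemma 7, the average of their conditional variances is

$$\frac nT\,V^*+O\Big(\frac1T\sum_{t\le n}\int e_t\,dP_X\Big)\xrightarrow{p}V^*.$$

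Bounded increments and convergence of this average to a constant are sufficient for the martingale central limit theorem [23, Corollary 3.1 and the remarks following it]. Hence $S_1/\sqrt T\xrightarrow{d}\mathcal N(0,V^*)$.

**Case (a).** By (3), $T(\widehat\tau-\tau)=S_1+\sum_t(\widehat\delta_t-\delta)(X_t)D_t$. By Cauchy–Schwarz and the product-rate condition, the conditional means of the terms in the last sum add up to $o_p(\sqrt T)$. After centering, that sum is a martingale with second moment at most $C\sum_t\mathbb E\|\widehat\delta_t-\delta\|_2^2$. This is $o(T)$ by bounded convergence.

**Case (b).** Here $\Lambda\to0$, so (13) gives $S_2+S_3=o_p(\sqrt T)$.

**Variance estimation.** The law of large numbers for bounded martingale differences gives $n^{-1}\sum_{t\le n}\{\phi_t(\delta)-\tau\}^2\xrightarrow{p}V^*$. By (3) and Lemma 7,

$$\mathbb E\,\frac1n\sum_{t\le n}|\phi_t(\tilde\delta_t)-\phi_t(\delta)|\le C\mathcal E_T\to0.$$

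The scores are bounded and $\widehat\tau$ is consistent, so $\widehat V\xrightarrow{p}V^*$.

**The optimistic rule.** By (6), it suffices to show that $\|\omega\|_2\to0$. Let $\Omega_h(x)$ be the modulus of continuity of $M(\cdot,x)$ at distance $h$. Compactness and dominated convergence give $\|\Omega_h\|_2\to0$ as $h\to0$. This handles the first term of $\omega$.

For the second term, fix $h$ and a finite $h$-net $\mathcal Z_h$ of $\mathcal Z$. For $x\in B$,

$$\max_z|M(z,x)-M_B(z)|\le\Omega_h(x)+\mathbb E[\Omega_h(X)\mid X\in B]+\sum_{z\in\mathcal Z_h}|M(z,x)-M_B(z)|.$$

Cell averages of a fixed function converge to it in $L_2$ as the cells shrink. The limit superior of the $L_2$ norm of the left side is therefore at most $2\|\Omega_h\|_2$. Let $h\to0$. ∎

## E Proofs of Theorem 5 and Proposition 6

Let $k=\lceil\rho_T^{-1/\beta}\rceil$. Divide the covariate space into $N=k^d$ congruent cells, and each copy of $[0,1]^r$ into $k^r$ congruent cubes.

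### E.1 Upper Bound

Let $\mathcal Z_0$ consist of $0$, $1$ and the centers of the instrument cubes. Then $\omega\le C\rho_T$. If $K\le T$, then $NK_0\le CK\rho_T^{-(d+r)/\beta}=CT\rho_T^2$, and (6) gives $\mathcal E_T\le C\rho_T$. If $K>T$, this inequality holds because $\rho_T=1$. Now apply (5), with $\sqrt{J/T}\le CT^{-(2\alpha-d)/(4\alpha)}$.

When $\alpha\ge\beta+d/2$ or $d=0$, we have $T^{-(2\alpha-d)/(4\alpha)}\le T^{-\beta/(2\beta+d)}\le\rho_T$.

### E.2 Lower Bound

**The family.** Call each instrument cube, and also the point $1$, a *slot*. There are $K_1=Kk^r+1\ge2$ slots, and $NK_1\ge T\rho_T^2$.

Let $X$ be uniform. Let $\psi(x)$ be $2k$ times the distance from $x$ to the boundary of its cell. Define $\psi_j(z)$ in the same way on slot $j$, and as zero elsewhere. On a cell or slot of dimension zero, these functions equal one. They take values in $[0,1]$, equal one at the center, and $\bar\psi:=\mathbb E\psi(X)=1/(d+1)$.

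Choose one slot for each cell, and write $j(x)$ for the slot chosen for the cell of $x$. Let $q=c_1\rho_T$, where $c_1$ is a small constant, and put

$$u(0,x)=-\tfrac12-\tfrac q2\,\psi(x),\qquad u(z,x)=\tfrac12+q\,\psi(x)\,\psi_{j(x)}(z)\quad(z\ne0).$$

For $|\theta|\le\lambda:=T^{-1/6}$, set $v=u\,(1-\tfrac38\theta^2)$. Given $(z,x)$, let $2A-1$ and $2Y-1$ be independent signs with means $v$ and $\theta v$.

Assumption 1 holds with $\delta\equiv\theta$. For large $T$, both $\sigma$ and the uptake difference of the reference pair are at least $1/4$. Within a component of $\mathcal Z$, the values of $u$ at two points a distance $h$ apart differ by at most $Cq\min\{1,kh\}\le Cc_1h^\beta$. Since $M$ is Lipschitz in $u$, these laws belong to $\mathcal P$ when $c_1$ is small.

**Potential outcomes.** These laws have a causal representation. Take a uniform sign $U$, a uniform variable $U'$ on $[-1,1]$, and a coin with success probability $|\theta|$, independent of each other and of $X$. Set

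$$A(z)=\mathbb 1\Big\{U'\le v(z,X)-U\,\frac{\theta\{1-v(z,X)^2\}}{1-|\theta|}\Big\}.$$

If the coin succeeds, put $2Y(a)-1=\operatorname{sgn}(\theta)(2a-1)$. Otherwise put $2Y(a)-1=U$. The observed signs have means $v$ and $\theta v$, and their product has mean $\theta v^2$, as required. The effect $Y(1)-Y(0)$ has mean $\theta$ and depends only on the coin, so it is independent of $X$ and all the $A(z)$.

**Information and the efficiency bound.** With $\dot v=-\frac34\theta u$, the Fisher information of one observation at $(z,x)$ is

$$\frac{\dot v^2}{1-v^2}+\frac{(v+\theta\dot v)^2}{1-\theta^2v^2}=\frac14+\Big(|u|-\frac12\Big)-\frac5{16}\theta^2+O(q^2+\theta^4). \tag{18}$$

Indeed, up to the stated error, the two terms on the left are $\frac3{16}\theta^2$ and $u^2-\frac12\theta^2$.

Next, $4\sigma^2=1+\theta^2-2\theta^2v^2=1+\frac12\theta^2+O(q^2+\theta^4)$. The pair formed by the center of slot $j(x)$ and the point $0$ has uptake difference $(\frac12+\frac34q\psi)(1-\frac38\theta^2)$. Its squared strength is therefore $\frac14+\frac34q\psi-\frac5{16}\theta^2+O(q^2+\theta^4)$. Since $\delta$ is constant,

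$$V^*\le4-12q\bar\psi+5\theta^2+C(q^2+\theta^4). \tag{19}$$

Fix a design and an estimator, and let

$$\Gamma=\mathbb E\,\frac1T\sum_t\Big(|u(Z_t,X_t)|-\frac12\Big).$$

For each choice of slots, apply (7) and (18), together with $1/y\ge4-16(y-\frac14)$ for $y>0$. Subtracting the prior average of (19) cancels the $\theta^2$ terms. Since $\lambda^4=1/(T\lambda^2)=T^{-2/3}$, we obtain

$$\big\langle T\,\mathbb E(\widehat\tau-\tau)^2-V^*\big\rangle\ge12q\bar\psi-16\langle\Gamma\rangle-C(q^2+T^{-2/3}). \tag{20}$$

**The design cannot locate the chosen slots.** We show that, for each $\theta$, the average of $\Gamma$ over independent uniform choices of slots is at most $\frac58q\bar\psi$.

Fix a cell $B$ and the slots of all other cells. Let $\mathbb P_j$ be the law of the data when $B$ has slot $j$. Let $\mathbb P_\circ$ be the law obtained by instead setting $u(z,x)=\frac12$ for $x\in B$ and $z\ne0$. Define

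$$F_j=\frac1T\sum_t\mathbb E\Big[\mathbb 1_B(X_t)\,\psi(X_t)\big(\tfrac12\mathbb 1\{Z_t=0\}+\mathbb 1\{Z_t\in\text{slot }j\}\big)\ \Big|\ \mathcal H_{t-1}\Big].$$

This is the same function of the data under all these laws, and it lies in $[0,\bar\psi/N]$. Under $\mathbb P_j$, the cell contributes at most $q\,\mathbb E_jF_j$ to $\Gamma$. Since $K_1\ge2$, every sample path satisfies $K_1^{-1}\sum_jF_j\le\bar\psi/(2N)$.

The chain rule for relative entropy gives

$$\frac1{K_1}\sum_j\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_j)\le\frac{Cq^2}{K_1}\sum_j\mathbb E_\circ\#\{t:X_t\in B,\ Z_t\in\text{slot }j\}\le\frac{Cq^2T}{NK_1}\le Cc_1^2.$$

By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_\circ$ and $\mathbb P_j$ is at most $1/8$ for small $c_1$. Thus

$$\frac1{K_1}\sum_j\mathbb E_jF_j\le\Big(\frac12+\frac18\Big)\frac{\bar\psi}N.$$

Summing over cells proves the claim.

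Averaging (20) over the slots now gives $\mathcal R_T\ge2q\bar\psi-C(q^2+T^{-2/3})$. Choose $c_1$ so small that $Cq\le\bar\psi$. Since $\rho_T\ge T^{-1/2}$, the lower bound follows for large $T$. The three consequences follow from the two bounds and the last sentence of Appendix E.1. ∎

### E.3 An Unknown Reference Pair

Removing Assumption 3(1) enlarges $\mathcal P$, so the lower bound persists. For the upper bound, note that Appendix C applies unchanged to a known reference pair that depends on $x$.

Choose partitions of constant mesh such that $\mu^A$ varies by at most $c/16$ on each product of a covariate cell and an instrument cube, counting the points $0$ and $1$ as cubes. There are at most $CK$ such products. For the first $\lceil C_1K\log T\rceil$ rounds, assign cube centers uniformly at random.

For large $C_1$, the bounds of Chernoff and Hoeffding show that, with probability at least $1-T^{-2}$, every empirical uptake is within $c/8$ of $\mu^A$ throughout its product. On this event, the centers with the largest and smallest empirical uptake in a cell have true uptake difference at least $c/2$ throughout that cell.

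Run PAIR on the remaining rounds with these pairs and the constant $c/2$, and clip its output to $[-1/c,1/c]$. The pilot and its failure event add at most $CK\log T/T$ to the normalized risk. When $K\le T/\log^2T$, this is at most $C\sqrt{K/T}\le C\rho_T$. ∎

### E.4 Proof of Proposition 6

Let $X$ be uniform. The law of the assignments does not depend on $Q$, so two of the $K$ copies of $[0,1]^r$ together receive an expected share of at most $2/K$ of the units. Set $u=\frac12$ on one of them and $u=-\frac12$ on the other. Set $u(0,\cdot)=-c$, and $u=c$ everywhere else.

Use the sign model of Appendix E.2 with $v=u$ and $|\theta|\le T^{-1/4}$. For large $T$ these laws belong to $\mathcal P$, and they have $V^*\le4+o(1)$. One observation carries information $u^2/(1-\theta^2u^2)$, so

$$\mathcal I_T\le\{1+o(1)\}\,T\Big(c^2+\frac1{2K}\Big).$$

Inequality (7) completes the proof. ∎

## F Limitations

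The treatment is binary, outcomes are bounded, and residual variances are bounded away from zero. PAIR uses the horizon $T$ and the constants $c$ and $\alpha$, and its rate-optimal tuning also uses $\beta$. Its guarantees hold at a fixed horizon; we do not extend the confidence sequences of [1].

For $d/2<\alpha<d/2+\beta$, Theorem 5 determines when uniform efficiency is possible, but its bounds match only when $\rho_T\gtrsim T^{-(2\alpha-d)/(4\alpha)}$. The exact rate in the rest of that range, and for $\beta>1$, remains open. We have not evaluated the method in simulations.
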